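# Tight One-Round Bounds for Global Iceberg Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A global iceberg is an element whose count, summed over $m$ nodes, reaches a threshold $T$. We study one-round detection over $n$ elements with nonnegative counts, when every non-iceberg has total count at most $\lambda T$. Zhao, Lall, Ogihara, and Xu gave an algorithm using $O(n\lambda^2)$ counters per node and a lower bound of $\Omega(n\lambda^2/\log(1/\lambda))$ bits. Known results on set disjointness raise the latter to $\Omega(n\lambda^2)$. We show that, for $\lambda\le 1/2$, $m\ge1/\lambda$ and $n\ge\lambda^{-3}$, the cost at constant error is $\Theta(n\lambda^2\log(1/\lambda))$ bits per node, up to an additive $O(\log\log m)$.**

**More generally, suppose the total count is known to be at most $L\le\infty$, and let $g=\lambda^2\min\{n,L/(\lambda T)\}$. For the same $\lambda$ and $m$ and every $g\ge2$, the cost is $\Theta(g\log\min\{g,n/g\})$, up to the same additive term. As a consequence, simultaneous $k$-party set disjointness under the unique-intersection promise needs $\Theta((n/k)\log k)$ bits in total whenever $n\ge k^{2+\Omega(1)}$.**

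## I. Introduction

A network operator who watches many links may want to know whether some destination is receiving an unusual amount of traffic. That traffic can be divided so finely that no single monitor notices it. The monitors must therefore send summaries to a server, and the length of these summaries is the main cost of the system.

Zhao, Lall, Ogihara, and Xu [1] studied this task under a *gap assumption*: every aggregate count is either at least $T$ or at most $\lambda T$. Their one-round algorithm hashes the $n$ elements into groups and sends $O(n\lambda^2)$ counters per node, with a constant error probability for each group. They proved a lower bound of $\Omega(n\lambda^2/\log(1/\lambda))$ bits and conjectured that $n\lambda^2$ is the right order. They also showed that knowing the total count $F_1$ reduces the number of counters, without giving a lower bound for that setting.

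The lower bound $\Omega(n\lambda^2)$ follows from work of Gronemeier [2] and Jayram [3]. We show that one-round protocols need more. For $n\ge\lambda^{-3}$ and $m\ge 1/\lambda\ge2$ nodes, they need $\Omega(n\lambda^2\log(1/\lambda))$ bits per node. This holds for arbitrary encodings, with shared randomness and constant error. We match it up to an additive $O(\log\log m)$ by an algorithm that never raises a false alarm. Theorem 1 extends the bounds to smaller universes and to the setting with $F_1$ information.

### A. The idea of the solution

The lower bound comes from set disjointness with $k\approx1/\lambda$ players. A player who holds a $1/k$ fraction of the universe spends about $\log k$ bits to name one element. Our task is to show that this expense is unavoidable.

There are two usual ways to make the players independent, and neither suffices here. If the sets are drawn independently, some ordinary elements occur many times, which spoils the gap. If we reveal a possible owner for each element, as in [5], then naming an element costs only $O(1)$ bits.

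We instead reveal only which small *team* of players may own each element. Teams become independent, while names remain expensive. We then show that the dependence within a team is weak enough to control. It follows that short messages rarely give strong evidence about any particular element. A martingale argument shows that, without such evidence, the server cannot even detect that an iceberg exists.

Section II defines the problem and states the main theorem. Section III describes the algorithm. Section IV proves the lower bound and analyzes the algorithm, and Section V completes the upper bound. Section VI discusses further properties. We review related work in Section VII and conclude in Section VIII.

## II. Problem Definition

Node $j\in[m]$ holds a vector $x^j\in\mathbb Z_{\ge0}^n$, and $c=\sum_jx^j$. Fix positive integers $B<T$, and let $\lambda=B/T$. We are promised that no $c_i$ lies in $(B,T)$, and must decide whether some $c_i\ge T$. With $F_1$ information we are also promised that $\|c\|_1\le L$ for a known $L$. Without it we set $L=\infty$. Define
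$$N=\min\{n,L/B\},\qquad g=\lambda^2N.$$
Every input without an iceberg satisfies
$$\|c\|_\infty\le B,\qquad \|c\|_1\le NB. \tag{1}$$

In a *one-round protocol*, each node sends the server one prefix-free message, which depends only on its own input and on random coins. The coins may be shared by all parties. The server must be correct with probability at least $2/3$ on every promised input. The *cost* is the maximum length of a message in bits.

**Theorem 1:** *Let $\lambda\le1/2$, $m\ge1/\lambda$ and $g\ge2$, and put*
$$\Phi=g\log\min\{g,\;n/g\}.$$
*Every one-round protocol has cost $\Omega(\Phi)$, and some one-round protocol has cost $O(\Phi+\log\log m)$. The implied constants are absolute.*

For $L=\infty$ we have $n/g=\lambda^{-2}$. Hence $\Phi=\Theta(n\lambda^2\log(1/\lambda))$ once $n\ge\lambda^{-3}$.

## III. Algorithmic Overview

Each node rounds its counts down and reports a random $\Theta(\lambda)$ fraction of them. The server adds the reports without scaling them up. The reports for a non-iceberg can never sum to more than $B$, while those for an iceberg usually do. Set
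$$h=\lceil12N\lambda\rceil,\qquad d=\max\{1,\lfloor1/(16\lambda)\rfloor\}.$$

**Algorithm 1: Local sampling at node $j$**

1. If $\|x^j\|_\infty>B$ or $\|x^j\|_1>NB$, send an alarm and stop.
2. Let $e_j\ge0$ be the least integer for which $s_j=2^{e_j}NB/(mh)$ satisfies $hs_j\ge\|x^j\|_1$. Set $v^j_i=\lfloor x^j_i/s_j\rfloor$.
3. Sort the elements by decreasing $v^j_i$, and deal them cyclically into $d$ piles.
4. Choose one pile uniformly with private coins. Send $e_j$ and the vector $v^j$ with all entries outside that pile set to zero.

**Algorithm 2: Central decision**

1. Report an iceberg if some node sent an alarm, or if $h\sum_js_j>3NB$.
2. Otherwise, for each $i$, add the values $s_jv^j_i$ received. Report an iceberg exactly when one of these sums exceeds $B$.

## IV. The Gap Assumption

### A. Lower Bound

Consider $k\ge2$ players with sets $Z_1,\dots,Z_k\subseteq[n]$. Under the distribution $P$, each element independently goes to at most one player, and goes to each given player with probability $p$. Under $Q$, we draw the sets from $P$ and then *plant* an independent uniform element, adding it to every set.

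Player $j$ sends a deterministic function $M_j$ of its set. The server outputs a function $\psi\in[0,1]$ of the messages. Let $H(M_j)$ be the entropy of the $j$th message under $P$, in nats.

**Theorem 2:** *There are absolute constants $\gamma,\rho_0>0$ with the following property. Suppose that $p\le1/(32k)$ and $\rho:=\min\{1/p,\,pn/k\}\ge\rho_0$. If $\mathbb E_Q\psi-\mathbb E_P\psi\ge1/5$, then*
$$\sum_jH(M_j)\ge\gamma\,pn\ln\rho .$$

We write $\lesssim$ for inequality up to an absolute constant. For distributions $\alpha,\beta$, let
$$\Delta(\alpha,\beta)=\sum\frac{(\alpha-\beta)^2}{\alpha+\beta}.$$
Such sums run over the outcomes with $\alpha+\beta>0$. We have $\Delta\le2$ and $\|\alpha-\beta\|_1\le\sqrt{2\Delta}$. The squared Hellinger distance $\sum(\sqrt\alpha-\sqrt\beta)^2$ lies between $\Delta/2$ and $\Delta$. It is jointly convex, and subadditive over products. An *$r$-sample* of a set keeps each element independently with probability $r$.

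#### 1) One player

Fix a player $j$ and a density $r\in[2p,1]$, and let $q=p/r$. For an element $i$, let the *candidate set* $S$ be an $r$-sample of $[n]\setminus\{i\}$, and let $Z$ be a $q$-sample of $S$. Given $S$, let $\alpha$ and $\beta$ be the laws of $M_j(Z\cup\{i\})$ and $M_j(Z)$. With $f=\alpha/\beta\in[0,\infty]$, define
$$\kappa=\mathrm{KL}\big(\alpha\,\|\,q\alpha+(1-q)\beta\big),$$
$$\tau(y)=\sum(\alpha-y\beta)_+,\qquad \chi(y)=\sum\beta\,(\min\{f,y\}-1)^2 .$$

**Lemma 3:** *We have $\sum_i\mathbb E\kappa\le H(M_j)/p$. Moreover, for every $i$ and $S$,*
$$\Delta(\alpha,\beta)\le16\kappa,\qquad \int_2^{1/q}\Big(\tau(y)+\frac{\chi(y)}y\Big)\frac{dy}y\lesssim\kappa .$$

*Proof:* For the first claim, draw $S$ from all of $[n]$. Then $Z$ is a $p$-sample, and its coordinates are independent given $S$. Thus
$$H(M_j)\ge\sum_iI(\mathbf 1[i\in Z];M_j(Z)\mid S).$$
With probability $r$ we have $i\in S$, and the conditional information is then at least $q\kappa$, evaluated at $S\setminus\{i\}$. Since $rq=p$, the claim follows.

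Let $\omega=q\alpha+(1-q)\beta$. Then $\kappa$ is the sum of the terms
$$\alpha\ln(\alpha/\omega)-\alpha+\omega\ \ge\ (\sqrt\alpha-\sqrt\omega)^2\ \ge\ \frac{(\alpha-\beta)^2}{16(\alpha+\beta)},$$
where we used $q\le1/2$. This bounds $\Delta$. We also have $\sum_{f>2}\alpha\le6\Delta$.

Since $\alpha/\omega\ge\frac12\min\{f,1/q\}$,
$$\int_2^{1/q}\tau(y)\frac{dy}y\le\sum_{f>2}\alpha\ln\frac\alpha\omega\le\kappa+\sum_{f>2}\alpha\lesssim\kappa.$$
Finally, consider $\int_2^\infty\chi(y)y^{-2}dy$. The outcomes with $f\le2$ contribute $O(\Delta)$. An outcome with $f>2$ and $\beta>0$ contributes at most $\beta\int_0^\infty\min\{f,y\}^2y^{-2}dy=2\alpha$. ∎

#### 2) Teams

Let $W=\lfloor\rho^{1/40}\rfloor$, which we may assume is large. Put $G=W$ if $k\ge\sqrt\rho$, and $G=1$ otherwise. Divide the players into $t=\lceil k/G\rceil$ teams of size at most $G$. Let $z=2tp$, so that $Gz\le1/8$.

We generate $P$ by labeling the elements independently, as follows.

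- An element goes to the free set $F$ with probability $1/2$, and to the region $C_a$ of team $a$ with probability $1/(2t)$ for each $a$.
- An element of $C_a$ receives at most one further label. For each player $j$ of the team, it goes to $Z_j$ with probability $z$ and to a set $Y_j$ with probability $z$. It goes to a set $R_a$ with probability $1/8$.

Player $j$ of team $a$ now has two candidate sets,
$$D_j=Z_j\cup Y_j,\qquad S_j=Z_j\cup R_a .$$
For $D_j$ we have $q=1/2$. For $S_j$ we have
$$1/q\ge1/(16tp)\ge W. \tag{2}$$
Indeed, $1/(16tp)=1/(8z)\ge G$, and if $k<\sqrt\rho$ then $1/(16tp)\ge\sqrt\rho/16$.

Write $\mathbb E_i$ for expectation conditioned on $i\in F$. Let $\alpha_j,\beta_j,\kappa_j$ be the quantities of Lemma 3 for $D_j$, and let $\Delta_j=\Delta(\alpha_j,\beta_j)$. Let $\alpha'_j,\beta'_j,\kappa'_j,\tau_j,\chi_j$ be those for $S_j$. We suppress their dependence on $i$.

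For a small constant $\epsilon\le1/16$, assume that
$$\sum_jH(M_j)\le\epsilon^2pn\ln W. \tag{3}$$
We will deduce that $\mathbb E_Q\psi-\mathbb E_P\psi\lesssim\epsilon+W^{-1/2}$, which proves Theorem 2.

Call $i$ *good* if $\sum_j\mathbb E_i(\kappa_j+\kappa'_j)\le\epsilon\ln W$. By Lemma 3 and (3), all but $2\epsilon n$ elements are good. Goodness does not depend on which players are placed together. Define
$$\xi_i=\sum_{j\ne l\text{ in the same team}}\mathbb E_i\big[\Delta_j\sqrt{\Delta_l}\big].$$

**Lemma 4:** *The teams can be chosen so that $\frac1n\sum_{i\text{ good}}\xi_i\le W^{-8}$.*

*Proof:* This is trivial for $G=1$, so assume $k\ge\sqrt\rho\ge W^{20}$. Fix a good $i$. Let $\delta_j=\mathbb E_i\Delta_j$ and $\delta=\sum_j\delta_j$, so that $\delta\le\ln W$.

For $j\ne l$, the sets $D_j,D_l$ are disjoint, and their joint law does not depend on the teams. At each element other than $i$, their indicators have correlation $\varrho=-2p/(1-2p)$, with $|\varrho|\le1/k$. Expand functions of $D_j$ and of $D_l$ in the orthonormal product basis. Corresponding basis functions of degree $s$ have inner product $\varrho^s$, and all other pairs are orthogonal. So the covariance of any two such functions is at most $1/k$ times the product of their $L_2$ norms. Therefore
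$$\mathbb E_i\big[\Delta_j\sqrt{\Delta_l}\big]\le\delta_j\sqrt{\delta_l}+\sqrt{2\delta_j\delta_l}/k.$$
The sum over all pairs is at most $\delta\sqrt{k\delta}+2\delta$.

Now assign the players to teams by a random permutation. A given pair shares a team with probability at most $W/k$. The mean of $\xi_i$ is thus at most $W(\delta^{3/2}+2\delta)/\sqrt k\le W^{-8}$. Averaging over $i$ gives the lemma. ∎

Fix such teams, and number the players so that each team is consecutive.

#### 3) Dependence within a team

In this part we fix $i\in F$, a team $a$, and its region $C=C_a$. All expectations are conditional on these. Indices $j,l$ range over the team, and $R=R_a$.

The sets $S_j$ overlap, so they do not make the players independent. The following inequality takes the place of independence.

**Lemma 5:** *For every function $\phi$ of the team's sets $(Z_j)$,*
$$\sum_j\big\|\mathbb E[\phi\mid Z_j,R]-\mathbb E[\phi\mid S_j]\big\|_2^2\le10\|\phi\|_2^2 .$$

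*Proof:* An element of $C$ has type $j$ if it lies in $Z_j$, and type $0$ if no player holds it. Type $0$ has probability at least $7/8$. On functions $u$ of the type of one element, define self-adjoint operators by
$$\langle u,A_ju\rangle=\|\mathbb E[u\mid Z_j,R]\|_2^2,\qquad \langle u,A'_ju\rangle=\|\mathbb E[u\mid S_j]\|_2^2 .$$
They fix constants and satisfy $0\preceq A'_j\preceq A_j\preceq I$. Let $\Pi_0$ be the projection onto constants, and let $\Pi_1=I-\Pi_0$.

For $u$ of mean zero,
$$\sum_j\langle u,(A_j-A'_j)u\rangle=\sum_j\frac{z/8}{z+1/8}(u(j)-u(0))^2\le2\sum_jz\,u(j)^2+2Gz\,u(0)^2\le2\|u\|_2^2 .$$
Also, by Cauchy–Schwarz and $z\le1/8$,
$$\langle u,A'_ju\rangle=\frac{(z\,u(j)+u(0)/8)^2}{(z+1/8)(7/8-z)}\le\frac{z+1/56}{(z+1/8)(7/8-z)}\|u\|_2^2\le\frac45\|u\|_2^2 .$$
Hence $\sum_j(A_j-A'_j)\preceq2\Pi_1$ and $A'_j\preceq\Pi_0+\frac45\Pi_1$.

Let $s=|C|$. The elements are independent, so the left side of the lemma is the quadratic form of
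$$\begin{aligned}\sum_j\big(A_j^{\otimes s}-A_j'^{\otimes s}\big)&=\sum_{x=1}^s\sum_jA_j^{\otimes(x-1)}\otimes(A_j-A'_j)\otimes A_j'^{\otimes(s-x)}\\&\preceq2\sum_{x=1}^sI^{\otimes(x-1)}\otimes\Pi_1\otimes\big(\Pi_0+\tfrac45\Pi_1\big)^{\otimes(s-x)} .\end{aligned}$$
On the range of any tensor product of copies of $\Pi_0$ and $\Pi_1$, the last operator is a scalar of size at most $2\sum_{r\ge0}(4/5)^r=10$. ∎

Let $\mu$ be the law of the team's tuple of messages. Let $\nu$ be its law when $i$ is planted at every player of the team, and put $f_a=\nu/\mu$.

**Lemma 6:** *We have $\Delta(\nu,\mu)\lesssim\mathbb E\sum_j\kappa_j$, and*
$$\mathbb E_\nu\ln^+\frac{\min\{f_a,W\}}{24}\ \lesssim\ \mathbb E\sum_j\kappa'_j+\eta\ln W,\qquad\text{where }\ \eta=G^5\,\mathbb E\sum_{j\ne l}\Delta_j\sqrt{\Delta_l}.$$

*Proof:* Given $D=(D_j)$, the players are independent. The two laws become $\mu_D=\prod_j\beta_j$ and $\nu_D=\prod_j\alpha_j$. The first claim follows from the properties of Hellinger distance and Lemma 3.

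For the second, we begin by reducing to planting at a single player. Let $\mu_j$ and $\mu_{j,D}$ be the laws when $i$ is planted only at player $j$. Call a message of player $j$ *loud* if $|\alpha_j-\beta_j|>\beta_j/G$ at that message, and *quiet* otherwise. A loud message has $\alpha_j+\beta_j\le3G|\alpha_j-\beta_j|$. Therefore
$$\theta_j:=(\alpha_j+\beta_j)(\text{loud})\le9G^2\Delta_j. \tag{4}$$

Take a tuple whose entries are all quiet, except perhaps the one at $j^*$. At this tuple, $\nu_D\le e\,\mu_{j^*,D}$, and $|\mu_{j,D}-\mu_D|\le\mu_D/G$ for $j\ne j^*$. Thus
$$\nu_D\le2e\,\mu_D+e\sum_j(\mu_{j,D}-\mu_D).$$
At every other tuple the right side is at least $-eG\mu_D$. Those other tuples have mass at most $\sum_{j<l}\theta_j\theta_l$ under each of $\mu_D$ and $\nu_D$. Averaging over $D$, we obtain for every set $\mathcal E$ of tuples
$$\nu(\mathcal E)\le2e\,\mu(\mathcal E)+e\sum_j(\mu_j-\mu)(\mathcal E)+O(\eta). \tag{5}$$

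We bound the middle term using the larger candidate sets. Given $S_j$ and all labels outside it, the message of player $j$ has law $\beta'_j$, or $\alpha'_j$ if $i$ is planted. Fix $y\in[24,W]$, and let $X_j=\min\{\alpha'_j/\beta'_j,y\}$, evaluated at $M_j(Z_j)$. Then
$$\mu_j(\mathcal E)\le\mathbb E[X_j\mathbf 1_{\mathcal E}]+\mathbb E\tau_j(y),\qquad \mathbb E[X_j\mid S_j]\le1.$$
The variable $\bar X_j=X_j-\mathbb E[X_j\mid S_j]$ is a function of $(Z_j,R)$. It has mean zero given $S_j$, and $\|\bar X_j\|_2^2\le\mathbb E\chi_j(y)$. It follows that
$$(\mu_j-\mu)(\mathcal E)\le\mathbb E\Big[\bar X_j\big(\mathbb E[\mathbf 1_{\mathcal E}\mid Z_j,R]-\mathbb E[\mathbf 1_{\mathcal E}\mid S_j]\big)\Big]+\mathbb E\tau_j(y).$$
By Cauchy–Schwarz and Lemma 5,
$$\sum_j(\mu_j-\mu)(\mathcal E)\le\Big(10\,\mu(\mathcal E)\,\mathbb E\sum_j\chi_j(y)\Big)^{1/2}+\mathbb E\sum_j\tau_j(y). \tag{6}$$

Take $\mathcal E=\{f_a>y\}$, so that $\mu(\mathcal E)\le\nu(\mathcal E)/y$. Insert (6) into (5), and use $2e/y\le1/4$ and $\sqrt{uv}\le u/4+v$. This gives
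$$\nu(f_a>y)\lesssim\mathbb E\sum_j\big(\tau_j(y)+\chi_j(y)/y\big)+\eta .$$
Integrating against $dy/y$ over $[24,W]$, and applying (2) and Lemma 3, completes the proof. ∎

#### 4) Evidence about a given element

**Lemma 7:** *Let $i$ be good. Draw the labels conditioned on $i\in F$, plant $i$ at every player, and evaluate each $f_a$ at its team's messages. The probability that some partial product $f_1\cdots f_a$ exceeds $W^2$ is $O(\epsilon+W^{-1/2}+W^5\xi_i)$.*

*Proof:* Let $\nu^{(a)},\mu^{(a)}$ be the laws for team $a$. By Lemma 6 and Markov's inequality, the following both hold except with probability $O(\epsilon+W^5\xi_i)$:
$$\sum_a\ln^+\frac{\min\{f_a,W\}}{24}<\ln\frac W{24},\qquad 25\sum_a\Delta(\nu^{(a)},\mu^{(a)})\le\frac12\ln W. \tag{7}$$
Put $\tilde f_a=\min\{f_a,24\}$. The first inequality forces every $f_a<W$, and so $f_1\cdots f_a\le W\tilde f_1\cdots\tilde f_a$.

For each team, $\mathbb E_\mu\tilde f_a\le1$ and $|\tilde f_a-1|\le25|\nu-\mu|/(\nu+\mu)$. Hence
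$$\mathbb E_\nu\tilde f_a\le1+\sum(\nu-\mu)(\tilde f_a-1)\le1+25\Delta(\nu,\mu).$$
Given the regions, the teams are independent. So the partial products of $\tilde f_a/(1+25\Delta(\nu^{(a)},\mu^{(a)}))$ form a nonnegative supermartingale starting at $1$. It ever exceeds $\sqrt W$ with probability at most $W^{-1/2}$. If it does not, and (7) holds, then every $f_1\cdots f_a$ is at most $W^2$. ∎

#### 5) From evidence to detection

*Proof of Theorem 2:* From here on, $\psi$ and all likelihood ratios are evaluated at the unplanted messages.

For $i\notin C_1\cup\dots\cup C_a$, let $\Lambda_{a,i}=f_1\cdots f_a$ if $i$ is good and none of the first $a$ partial products exceeds $W^2$. Otherwise let $\Lambda_{a,i}=0$. In particular, $\Lambda_{0,i}$ indicates that $i$ is good. Put
$$J_a=\frac1n\sum_i\mathbb E_i[\Lambda_{a,i}\psi].$$
Then
$$J_0\le\mathbb E_P[\psi\cdot2|F|/n]\le\mathbb E_P\psi+n^{-1/2}. \tag{8}$$
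For good $i$, weighting by $\Lambda_{t,i}$ turns the law of the messages into the planted law, with the event of Lemma 7 removed. So Lemmas 4 and 7 give
$$J_t\ge\mathbb E_Q\psi-O(\epsilon+W^{-1/2}). \tag{9}$$

It remains to bound $J_t-J_0$. We have $\Lambda_{a,i}\le\Lambda_{a-1,i}f_a$, and weighting $\mu^{(a)}$ by $f_a$ gives at most $\nu^{(a)}$. Thus $\mathbb E_i[\Lambda_{a,i}\psi]$ is at most the expectation of $\Lambda_{a-1,i}$ times the server's output when $i$ is planted at team $a$ alone.

Condition on the sets $D_j$ of this team and on all labels outside them. Planting changes the law of the team's messages by
$$\prod_j\alpha_j-\prod_j\beta_j=\sum_l\Big(\prod_{j<l}\alpha_j\Big)(\alpha_l-\beta_l)\prod_{j>l}\beta_j .$$
In the $l$th term, restrict each $\alpha_j$ with $j<l$ to quiet messages. By (4), this changes the term in $\ell_1$ norm by at most
$$\sum_{j<l}\theta_j\|\alpha_l-\beta_l\|_1\lesssim G^2\sum_{j<l}\Delta_j\sqrt{\Delta_l}.$$

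For player $l$ of team $a$, define
$$w_{l,i}=\Lambda_{a-1,i}\prod_{j<l\text{ in team }a}\frac{\alpha_j(M_j)}{\beta_j(M_j)}\mathbf 1[M_j\text{ is quiet}],$$
so that $0\le w_{l,i}\le eW^2$. Let $\psi^{l,i}$ be the output when $i$ is planted at player $l$ alone. The errors above total $O(W^2G^2W^{-8})$ by Lemma 4. Summing over the teams, we get
$$J_t-J_0\le\frac1n\sum_{l,i}\mathbb E_i\big[w_{l,i}(\psi^{l,i}-\psi)\big]+O(W^{-4}). \tag{10}$$

Now expose the labels under $P$, one team at a time. Within a team, expose the pairs $(Z_j,Y_j)$ in order, and then the rest of the region. Let $\mathcal H_l$ be the history just before player $l$. Let $U_l$ be the set of elements not yet placed, and let $u_l=\Pr[i\in U_l]$.

For $i\in U_l$, the weight $w_{l,i}$ is determined by $\mathcal H_l$. Given $\mathcal H_l$, the labels in $U_l$ are independent. Each such element lies in $Z_l$ with probability $p/u_l$, and in $F$ with probability $1/(2u_l)$.

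Planting $i$ at player $l$ alone amounts to moving $i$ from $F$ to $Z_l$. This preserves $\mathcal H_l$, and turns the law conditioned on $i\in F$ into the law conditioned on $i\in Z_l$. The sum in (10), with its factor $1/n$, therefore equals $\mathbb E_P[\psi\sum_l(V_l-V'_l)]$, where
$$V_l=\frac1n\sum_{i\in U_l}w_{l,i}\Big(\frac{\mathbf 1[i\in Z_l]}p-\frac1{u_l}\Big),\qquad V'_l=\frac1n\sum_{i\in U_l}w_{l,i}\Big(2\cdot\mathbf 1[i\in F]-\frac1{u_l}\Big).$$

Given $\mathcal H_l$, each of these is a sum of independent terms of mean zero. Hence
$$\|V_l\|_2\le eW^2/\sqrt{pn},\qquad\|V'_l\|_2\le eW^2\sqrt{2/n}.$$
The $V_l$ are martingale differences, so they are orthogonal. For the $V'_l$ we use the triangle inequality. Since $2k\le1/p$,
$$\Big\|\sum_l(V_l-V'_l)\Big\|_2\le eW^2\Big(\sqrt{\frac k{pn}}+k\sqrt{\frac2n}\Big)\le\frac{2eW^2}{\sqrt\rho}.$$

Combining this with (8)–(10), and using $n\ge\rho\ge W^{40}$, gives $\mathbb E_Q\psi-\mathbb E_P\psi\lesssim\epsilon+W^{-1/2}$. For small $\epsilon$ and large $\rho_0$ the difference is below $1/5$. So (3) is false, which proves the theorem. ∎

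*Proof of the lower bound in Theorem 1:* Let $K_0=\max\{32,\rho_0\}$. If $g<16K_0^2$, then $\Phi=O(1)$. Both answers are possible, so some node must send a bit.

Otherwise, let $k=\lceil1/\lambda\rceil\le m$ and $p=N/(K_0kn)$. For $j\le k$, give node $j$ count $B$ on each element of player $j$'s set. Leave the other nodes empty. Under $P$, every aggregate count is at most $B$. Under $Q$, one count is $kB\ge T$ and the rest are at most $B$.

We have $k\le N/2$ and $\mathbb E\sum_j|Z_j|\le N/32$. So in either case the total count is at most $NB\le L$ with probability at least $15/16$. A correct protocol therefore has advantage at least
$$\tfrac23\cdot\tfrac{15}{16}-\tfrac13-\tfrac1{16}>\tfrac15 .$$
Fix coins that retain this advantage.

Here $1/p\ge K_0\sqrt{n/g}$ and $pn/k\ge g/(4K_0)\ge\sqrt g$, so $\rho\ge\rho_0$. By Theorem 2, the average message entropy of the $k$ nodes is $\Omega((pn/k)\ln\rho)=\Omega(\Phi)$. ∎

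### B. Algorithm for the Gap Problem

**Theorem 8:** *Let $\lambda\le2/3$, $N\le n$ and $g=\lambda^2N\ge1$, where $B$ may be any positive real. Algorithms 1 and 2 have cost*
$$O(g\log(2+n/g)+\log\log m).$$
*They never report an iceberg on an input satisfying (1). On every input containing an iceberg, they report one with probability at least $0.9$.*

*Proof:*

*1) Communication cost.* We have $e_j\le\lceil\log_2m\rceil$ and $\|v^j\|_1\le h$. In any pile, each entry after the first is at most the average of the $d$ consecutive sorted entries ending at it. These blocks are disjoint. So the entries after the first sum to at most $s=\lceil h/d\rceil=O(g)$.

They can therefore be encoded in $\lceil\log_2\binom{n+s}s\rceil=O(g\log(2+n/g))$ bits. The name and value of the first entry take $O(\log n)$ bits. This is within the same bound, because $(2+n/g)^g\ge n$.

*2) Analysis.* We have $hs_j\le2\|x^j\|_1+NB/m$ and $s_jv^j_i\le x^j_i$. Thus no test fires when (1) holds.

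Suppose that $c_i\ge T$ and that the server reaches its second step. Rounding loses at most $\sum_js_j\le3NB/h\le T/4$. So the numbers $s_jv^j_i$ lie in $[0,B]$ and sum to at least $3T/4>B$. If $d=1$, the server receives all of them.

Otherwise each is received independently with probability $1/d\ge16\lambda$. The received sum has mean $u\ge12B$ and variance at most $Bu$. By Chebyshev's inequality, it is at most $B$ with probability at most $Bu/(u-B)^2\le12/121$. ∎

**Corollary 9:** *Fix $\delta>0$, and let $k\ge2$ and $n\ge k^{2+\delta}$. Suppose $k$ players hold subsets of $[n]$ that are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which case holds by simultaneous messages, with shared coins and error $1/3$, takes $\Theta_\delta((n/k)\log k)$ bits in total.*

*Proof:* The upper bound is Theorem 8 with $B=1$, $T=m=k$ and $N=n$. If $n/k^2\ge16K_0^2$, the lower bound is Theorem 2 with $p=1/(K_0k)$. Otherwise $k$ and $n$ are bounded in terms of $\delta$, and the claim is trivial. ∎

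## V. Using $F_1$ Information

When $L$ is small, $n/g$ may be much larger than $g$, and exact names become wasteful. The next theorem removes all dependence on the universe size. Together with Theorem 8, it completes the proof of Theorem 1. It combines universe reduction and signed counters, as in [6], [7], with randomized rounding, as in [8].

**Theorem 10:** *For $\lambda\le1/2$ and $g\ge2$, there is a one-round protocol with shared coins and cost $O(g\log g+\log\log m)$.*

*Proof:* Let $K$ be a large absolute constant.

*Case 1: $1/\lambda\le Kg$.* Hash the elements uniformly into $n'=\lceil90N^2\rceil$ buckets. An iceberg produces a bucket of count at least $T$.

Suppose instead that (1) holds. Let $X$ be the sum of $c_ic_{i'}$ over ordered pairs of distinct elements that collide. Then $\mathbb EX\le B^2/90$, so $X\le B^2/9$ with probability at least $0.9$. Every bucket count $u$ satisfies $u^2\le Bu+X$, and so in that event $u\le4B/3$.

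Apply Theorem 8 to the buckets, with $4B/3$ in place of $B$ and the same $N$. Since $N\le K^2g^3$, the cost is as claimed.

*Case 2: $1/\lambda>Kg$.* Give each element an independent uniform sign and an independent uniform bucket among $b=\lceil Kg\ln g\rceil$. Node $j$ computes the vector $y^j\in\mathbb Z^b$ of its signed bucket sums. It sends an alarm if $\|y^j\|_2^2>100gT^2$.

Otherwise it finds the least integer $e_j\ge0$ for which
$$s_j=2^{e_j}T\sqrt{g/(mb)}\ \ge\ \|y^j\|_2/\sqrt b .$$
It rounds each coordinate of $y^j/s_j$ to an adjacent integer, independently and without bias. It sends these integers and $e_j$. The absolute values of the integers sum to at most $2b$, so they take $O(b)$ bits. Also $e_j=O(\log m)$.

The server reports an iceberg if it receives an alarm, or if $b\sum_js_j^2>401gT^2$. Otherwise it rescales and adds the vectors. It then reports an iceberg if some coordinate has absolute value at least $T/2$.

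Whenever this last test is reached, Hoeffding's inequality shows that the rounding error in a given coordinate reaches $T/4$ with probability at most $2e^{-\Omega(b/g)}$.

If (1) holds, nonnegativity gives
$$\mathbb E\sum_j\|y^j\|_2^2=\sum_j\|x^j\|_2^2\le\|c\|_2^2\le gT^2 .$$
Since $bs_j^2\le4\|y^j\|_2^2+gT^2/m$, the first two tests fire with probability at most $0.01$. Each coordinate of $\sum_jy^j$ is a sum of independent centered terms bounded by $B$, with total variance at most $gT^2/b$. By Bernstein's inequality, its absolute value reaches $T/4$ with probability at most $2e^{-\Omega(\min\{b/g,1/\lambda\})}$. A false alarm thus has probability at most $0.01+4b\,g^{-\Omega(K)}\le0.02$.

If there is an iceberg, fix every hash value and sign except its own sign. At least one choice of that sign makes its bucket sum at least $T$ in absolute value. So it is detected with probability at least $0.49$. Run two independent copies, and report an iceberg if either does. Both error probabilities are then below $1/3$. ∎

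## VI. Properties

### A. Number of Nodes and Error

The condition $m\ge1/\lambda$ in Theorem 1 is necessary. With fewer nodes, every iceberg has count above $B$ at some node, so one bit per node suffices.

Our upper bounds hold however the counts are split among the nodes. Repeating Algorithms 1 and 2 $O(\log(1/\delta))$ times lowers the chance of a missed iceberg to $\delta$, still with no false alarms.

### B. Streamed Data

Algorithm 1 can run in one pass over a stream of insertions. With $h$ counters, the Misra–Gries algorithm [9] underestimates every local count by at most $\|x^j\|_1/h\le s_j$. A node can use these estimates in place of its counts, while tracking $\|x^j\|_1$ exactly. This at most doubles the rounding loss, which is offset by doubling $h$. The local memory is $O(N\lambda)$ counters.

### C. Limitations

The sketches of [1] can use less local memory, and they can be summed along a tree. Our upper bounds concern messages sent directly to the server. We have not optimized constants.

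The lower bound relies on there being one round. With interaction, two parties can test disjointness of sets of size at most $s$ using $O(s)$ bits [10]. Applied to two random players, this solves the problem of Corollary 9 with $O(n/k)$ bits.

## VII. Background and Related Work

The gap problem and the use of $F_1$ information are due to Zhao, Lall, Ogihara, and Xu [1], as is the reduction from disjointness. The promise disjointness problem was introduced by Alon, Matias, and Szegedy [11]. Their lower bound was improved in [5], [12], and reached $\Omega(n/k)$ in [2], [3]. The conditioning on candidate sets, the direct sum in Lemma 3, and the use of Hellinger distance all come from this line of work.

The closest earlier result is that of Weinstein and Woodruff [4]. For simultaneous protocols with error $\delta$ and $k=\Omega(\log n)$, they prove a lower bound of $\Omega((n/k)\min\{\log(1/\delta),\log k\})$. Their instances allow an ordinary element to occur at $O(\log n)$ players. That bound gains the factor $\log k$ only when the error is polynomially small in $k$. Theorem 2 gains it at constant error, with every ordinary element held at most once. Both features are needed for Theorem 1. Other bounds whose extra logarithm comes from small error appear in [13], [14].

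For two parties, the logarithmic cost of one-way sparse disjointness was established in [15], [16]. Andoni, Nguyen, Polyanskiy, and Wu [17] obtained an extra logarithm for linear sketches of high moments. Their bound counts linear measurements and does not cover arbitrary messages. The last step of our proof is a form of the truncated second moment method. Related second moment arguments for sketches and short messages appear in [17], [18].

Sampling for distributed icebergs goes back at least to Zhao, Ogihara, Wang, and Xu [19]. Chakrabarti, Khot, and Sun [12] gave a simultaneous protocol for promise disjointness with $O((n/k)\log n)$ bits. Kamath, Price, and Woodruff [13] describe a sampling protocol for set inputs that pays $O(\log k)$ bits per sample. Algorithm 1 extends this idea to arbitrary counts, with a worst-case bound at every node.

Kacham, Pagh, Thorup, and Woodruff [7] estimate $\|c\|_\infty$ to within $\varepsilon\|c\|_2$ using $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ bits, for polynomially bounded counts. At the accuracy relevant here, this is $O(g\log g\log n)$ bits. Recent protocols for distributed heavy hitters and norms [20], [21] are optimal in total communication up to polylogarithmic factors, and so do not determine the factors studied here.

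## VIII. Conclusion

For $\lambda\le1/2$, $m\ge1/\lambda$ and $g\ge2$, one-round iceberg detection costs $\Theta(g\log\min\{g,n/g\})$ bits per node, up to an additive $O(\log\log m)$. The same formula holds with and without $F_1$ information. It remains open whether the additive term is needed, and whether summable sketches can achieve the same number of bits.
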